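\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Cb}{\bar C}

\title{A Short Proof of Global Convergence of Policy Gradient\\
Methods for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods find a near-optimal linear quadratic regulator in polynomial time, although the objective is non-convex and is infinite at unstable policies. This theorem of Fazel, Ge, Kakade and Mesbahi rests on two facts: 1) gradient domination, which takes a few lines, and 2) smoothness with polynomial constants, which has been obtained from perturbation bounds for Lyapunov equations or from estimates of the Hessian. This work proves the second fact with neither. The cost at most doubles on an explicit ball of \emph{complex} policies, and Cauchy's inequality turns this one bound into all the regularity that is needed. The result is a short, self-contained proof of both the exact and the model free guarantees.
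\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is the standard test case for the theory of policy optimization in continuous control. Fazel, Ge, Kakade and Mesbahi~\cite{FGKM} showed that local search over linear policies solves it globally and efficiently, whether gradients are computed exactly or estimated from simulations.

The reason that there are no spurious local minima is simple. Most of the proof deals with a different matter. The cost blows up at the boundary of the set of stabilizing policies, so one must show that a step of inverse polynomial length stays inside this set, and that the linear approximation of the cost remains accurate along the step. This work shows that the second statement follows from a quantitative form of the first, provided that the step is allowed to be complex.

\subsection{The optimal control problem}

A policy $K\in\mathbb{R}^{k\times d}$ generates the trajectory
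\[
u_t=-Kx_t,\qquad x_{t+1}=Ax_t+Bu_t,\qquad x_0\sim\cD,
\]
and the problem is to minimize
\[
C(K)=\E\sum_{t\ge0}\left(x_t^\top Qx_t+u_t^\top Ru_t\right),
\]
where $Q$ and $R$ are positive definite. As in~\cite{FGKM}, an initial policy $K_0$ of finite cost is given, $K^*$ denotes a minimizer, and
\[
\mu:=\smin(\E\,x_0x_0^\top)>0 .
\]

\subsection{Contributions of this work}

This work gives a new proof of the two main results of~\cite{FGKM}, Theorems~7 and~9 there.

\begin{itemize}
\item (Smoothness from boundedness) One Lyapunov inequality and Cauchy's inequality (Lemmas~\ref{lem:ball} and~\ref{lem:smooth}) replace twelve lemmas on perturbation, stability and truncation \cite[Lemmas 16--23 and 25--28]{FGKM}. No Lyapunov equation is differentiated or perturbed, and no argument by compactness or by continuity of the spectral radius is used.
\item (Exact case) A single descent lemma covers the Gauss-Newton method, the natural policy gradient and gradient descent. The first two have the iteration counts of~\cite{FGKM}. For the third, the unspecified polynomials become explicit and do not involve $\|A\|$.
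\item (Model free case) The same two lemmas control the truncation error, the bias and the range of the samples. The smoothed objective, Stokes' formula and the Lipschitz bound for $\nabla C$ are not needed.
\end{itemize}

The printed statements in~\cite{FGKM} contain a few slips of normalization. In particular, two stepsizes are twice those analyzed in the proofs, and with the printed values the cost need not decrease. The theorems below concern the iterations that those proofs analyze. Appendix~\ref{app:norm} lists the differences.

\subsection{Related work}

{\bf Exact gradient methods.} The cost difference identity and gradient domination (Lemmas~\ref{lem:diff}(b) and~\ref{lem:dom}), and their use for the two preconditioned methods, are taken from~\cite{FGKM} and reproved here. The identity goes back to~\cite{KL}. Certifying a new policy by the value function of the old one is the idea of Kleinman~\cite{Kleinman} and Hewer~\cite{Hewer}. Bu et al.~\cite{Bu} show that $C$ is real analytic and coercive, compute its Hessian, and derive stepsizes by comparing Lyapunov equations. The shortest earlier argument known to us is the one in the survey~\cite{Hu}, which bounds the Hessian by compactness of a sublevel set. It gives a linear rate, but the polynomial bounds require a separate estimate of the Hessian. Convex reparameterizations~\cite{MZSJ,WZ} give another route to gradient domination, which is not the step simplified here.

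{\bf Model free methods.} The gradient estimator is that of Flaxman et al.~\cite{FKM}. Better sample complexities and regret bounds are known~\cite{Malik,CK,LX}. These works take their smoothness constants from the perturbation lemmas of~\cite{FGKM} or from refinements of them. That a bound on the cost forces geometric decay of the state is also well known; see the account of strong stability in~\cite{CK}, or \cite[Lemma 4.1]{LX}.

{\bf Complex perturbations.} Bounding Taylor coefficients by Cauchy's inequality is a classical device of analytic perturbation theory~\cite{Kato}, and complex perturbations of a feedback loop are familiar from the theory of stability radii~\cite{HP}. We are not aware of an earlier use of this device to prove the smoothness bounds for policy gradient methods on the LQR.

\section{Preliminaries and Background}

{\bf Notation.} The spectral norm is $\|\cdot\|$, the trace inner product is $\langle\cdot,\cdot\rangle$, and $q:=\smin(Q)$. For a complex matrix, $Z^\dagger$ is the conjugate transpose and $Z^\top$ is the plain transpose. Policies are real unless stated otherwise, and initial states are always real.

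\subsection{Value and correlation matrices}

For a policy of finite cost, let $A_K=A-BK$ and
\[
P_K=\sum_{t\ge0}(A_K^t)^\top(Q+K^\top RK)A_K^t,\qquad \Sigma_K=\E\sum_{t\ge0}x_tx_t^\top .
\]
The identities $C(K)=\E\,x_0^\top P_Kx_0=\Tr(\Sigma_K(Q+K^\top RK))$ hold term by term. Hence both series converge, and
\begin{equation}\label{eq:basic}
P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad
qI\preceq P_K\preceq\frac{C(K)}{\mu}I,\qquad
\mu I\preceq\Sigma_K\preceq\frac{C(K)}{q}I .
\end{equation}
Also define
\[
H_K=R+B^\top P_KB,\qquad E_K=RK-B^\top P_KA_K,\qquad W_K=E_K^\top H_K^{-1}E_K .
\]

Fix a level $\Cb\ge C(K_0)$, let $\cS=\{K: C(K)\le\Cb\}$, and put
\begin{equation}\label{eq:constants}
p=\frac{\Cb}{\mu},\qquad h=\|R\|+\|B\|^2p,\qquad \kappa=\frac pq\ge1,\qquad \rho=\frac{q}{10\sqrt{ph}} .
\end{equation}
On $\cS$, it holds that $P_K\preceq pI$ and $R\preceq H_K\preceq hI$. The lemmas hold for every level, and the theorems use $\Cb=C(K_0)$.

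\subsection{Review: two standard inequalities}

Only the following two results are used without proof.

{\bf Cauchy's inequality.} Suppose a series of polynomials converges uniformly on the complex disc $|z|\le a$ to a function $f$ with $|f|\le b$. Then $f(z)=\sum_j f_jz^j$ for $|z|<a$, with $|f_j|\le b/a^j$ \cite[Chapter 10]{Rudin}.

{\bf Hoeffding's inequality.} The average of $m$ independent random variables with values in $[-b,b]$ differs from its mean by more than $\tau$ with probability at most $2\exp(-m\tau^2/(2b^2))$~\cite{Hoeffding}.

\section{The (complex) Optimization Landscape}\label{sec:landscape}

This section states the four properties of the cost on which the analysis rests. They are proved in Appendix~\ref{app:exact}.

Let $K$ have finite cost and let $\Delta\in\mathbb{C}^{k\times d}$. The policy $K+\Delta$ generates a complex trajectory $x_t,u_t$. Along it, define the stage cost and the value under the \emph{old} policy,
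\[
c_t=x_t^\dagger Qx_t+u_t^\dagger Ru_t,\qquad V_t=x_t^\dagger P_Kx_t .
\]
The effect of $\Delta$ is described by the advantage matrix
\[
M(\Delta)=\Delta^\dagger E_K+E_K^\top\Delta+\Delta^\dagger H_K\Delta .
\]

\begin{lemma}\label{lem:diff}
(Cost difference) Every trajectory of $K+\Delta$ satisfies
\begin{equation}\label{eq:bellman}
c_t+V_{t+1}-V_t=x_t^\dagger M(\Delta)x_t .
\end{equation}
\begin{itemize}
\item[(a)] If $M(\Delta)\preceq Q/2$, then $c_t\le2(V_t-V_{t+1})$. If $\Delta$ is also real, then $C(K+\Delta)\le 2C(K)$.
\item[(b)] If $\Delta$ is real and $C(K+\Delta)$ is finite, then $C(K+\Delta)-C(K)=\Tr(\Sigma_{K+\Delta}M(\Delta))$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:dom}
(Gradient domination) $C(K)-C(K^*)\le\|\Sigma_{K^*}\|\,\Tr(W_K)$.
\end{lemma}

The condition in Lemma~\ref{lem:diff}(a) holds for every small $\Delta$, whether real or complex. This gives the key bound.

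\begin{lemma}\label{lem:ball}
(Boundedness on a complex ball) Let $K\in\cS$. Then $\|E_K\|\le\sqrt{ph}$. Moreover, for every complex $\Delta$ with $\|\Delta\|\le2\rho$, the trajectories of $K+\Delta$ satisfy
\[
\sum_{t\ge\ell}c_t\le 2e^{-\ell/(2\kappa)}\,x_0^\top P_Kx_0\qquad\text{for all }\ell\ge0 .
\]
\end{lemma}

A bound on a real ball says nothing about derivatives, but a bound on a complex ball controls all the derivatives of a holomorphic function. The holomorphic extensions of $C(K)$ and $q\Sigma_K$ are dominated by $\E\sum_t c_t$, so Cauchy's inequality yields the following.

\begin{lemma}\label{lem:smooth}
(Smoothness) Let $K\in\cS$. Then $\nabla C(K)=2E_K\Sigma_K$ and $\|\nabla C(K)\|\le\Cb/\rho$. For real $\Delta$ with $s:=\|\Delta\|/\rho\le1$,
\begin{gather}
|C(K+\Delta)-C(K)|\le2\Cb s,\qquad q\,\|\Sigma_{K+\Delta}-\Sigma_K\|\le2\Cb s,\label{eq:first}\\
|C(K+\Delta)-C(K)-\langle\nabla C(K),\Delta\rangle|\le\Cb s^2.\label{eq:second}
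\end{gather}
\end{lemma}

\section{Main Results}

\subsection{Model-based optimization: exact gradients}

The table gives the three updates $K\mapsto K^+$, each with a limiting stepsize $\bar\eta$ and a condition number $\chi\ge1$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l|l}
\text{method} & K^+ & \bar\eta & \chi\\ \hline
\text{Gauss-Newton} & K-\eta H_K^{-1}\nabla C(K)\Sigma_K^{-1} & 1 & 1\\
\text{natural gradient} & K-\eta\nabla C(K)\Sigma_K^{-1} & 1/h & h/\smin(R)\\
\text{gradient descent} & K-\eta\nabla C(K) & \rho^2/\Cb=1/(100\kappa^2h\mu) & 100\kappa^2h/\smin(R)
\end{array}
\]

\begin{theorem}\label{thm:exact}
(Global convergence with exact gradients) Let $C(K_0)<\infty$ and $\mu>0$, and set
\[
h=\|R\|+\frac{\|B\|^2C(K_0)}{\mu},\qquad\kappa=\frac{C(K_0)}{\mu\,\smin(Q)} .
\]
For every $\eps>0$, the iterates $K_{n+1}=K_n^+$ satisfy $C(K_N)-C(K^*)\le\eps$ in each of the following cases.
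\begin{itemize}
\item Gauss-Newton case: $\eta=1/2$ and
\[
N\ge\frac{\|\Sigma_{K^*}\|}{\mu}\log\frac{C(K_0)-C(K^*)}{\eps}.
\]
\item Natural policy gradient case: $\eta=1/(2h)$ and
\[
N\ge\frac{\|\Sigma_{K^*}\|}{\mu}\,\frac{h}{\smin(R)}\log\frac{C(K_0)-C(K^*)}{\eps}.
\]
\item Gradient descent case: $\eta=1/(200\kappa^2h\mu)$ and
\[
N\ge\frac{\|\Sigma_{K^*}\|}{\mu}\,\frac{100\kappa^2h}{\smin(R)}\log\frac{C(K_0)-C(K^*)}{\eps}.
\]
\end{itemize}
\end{theorem}

All three cases follow from one bound on the progress made in a step.

\begin{lemma}\label{lem:step}
(One step) Let $K\in\cS$ and $\eta=\theta\bar\eta$ with $0<\theta<1$. For each of the three methods,
\[
C(K^+)-C(K^*)\le(1-\gamma)\,(C(K)-C(K^*)),\qquad\text{where }\ \gamma=\frac{4\theta(1-\theta)\mu}{\chi\|\Sigma_{K^*}\|}\in(0,1].
\]
In particular, $K^+\in\cS$.
\end{lemma}

\begin{proof}
Write $\Delta=K^+-K$ and $w=4\theta(1-\theta)$. By Lemma~\ref{lem:dom}, it suffices to show that
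\begin{equation}\label{eq:progress}
C(K)-C(K^+)\ge\frac{w\mu}{\chi}\Tr(W_K).
\end{equation}
Recall that $\nabla C(K)=2E_K\Sigma_K$, and note that $E_K^\top E_K\succeq\smin(R)W_K$.

For Gauss-Newton, $\Delta=-2\theta H_K^{-1}E_K$ and $M(\Delta)=-wW_K$. For the natural gradient, $\Delta=-2\theta E_K/h$ and $M(\Delta)\preceq-wE_K^\top E_K/h$. In both cases $M(\Delta)\preceq-wW_K/\chi\preceq0$. So $C(K^+)$ is finite by Lemma~\ref{lem:diff}(a), and Lemma~\ref{lem:diff}(b) with $\Sigma_{K^+}\succeq\mu I$ gives~\eqref{eq:progress}.

For gradient descent, $\|\Delta\|\le\bar\eta\,\Cb/\rho=\rho$, so \eqref{eq:second} applies and gives
\[
C(K)-C(K^+)\ge\eta(1-\theta)\|\nabla C(K)\|_F^2=w\bar\eta\,\|E_K\Sigma_K\|_F^2\ge w\bar\eta\mu^2\smin(R)\Tr(W_K).
\]
This is~\eqref{eq:progress}, because $\bar\eta\mu\,\smin(R)=1/\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\Cb=C(K_0)$ and $\theta=1/2$. By Lemma~\ref{lem:step}, the iterates stay in $\cS$ and $C(K_N)-C(K^*)\le e^{-\gamma N}(C(K_0)-C(K^*))$, with $1/\gamma=\chi\|\Sigma_{K^*}\|/\mu$.
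\end{proof}

\subsection{Model free optimization: sampled gradients}

Now suppose the system can only be simulated. Let $D=kd$ be the dimension of the policy space. The estimation procedure of~\cite{FGKM} has three parameters: a number of trajectories $m$, a length $\ell$ and a radius $r$. Independently for $i=1,\dots,m$, it draws $U_i$ uniformly from the sphere $\|U\|_F=r$, runs the policy $K+U_i$ from a fresh $x_0\sim\cD$, and records
\[
\widehat C_i=\sum_{t=0}^{\ell-1}c_t,\qquad\widehat\Sigma_i=\sum_{t=0}^{\ell-1}x_tx_t^\top .
\]
The estimates of $\nabla C(K)$ and $\Sigma_K$ are
\[
\widehat G=\frac1m\sum_{i=1}^m\frac{D}{r^2}\widehat C_iU_i,\qquad\widehat\Sigma=\frac1m\sum_{i=1}^m\widehat\Sigma_i .
\]
They are computed anew at each iterate $K_n$.

\begin{theorem}\label{thm:free}
(Global convergence without a model) In the setting of Theorem~\ref{thm:exact}, let $\|x_0\|\le L$ almost surely, and let $\eps>0$ and $0<\delta<1$. Consider either of the following, with $N\ge 1$.
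\begin{itemize}
\item Natural policy gradient case: $K_{n+1}=K_n-\eta\widehat G\widehat\Sigma^{-1}$, with $\eta=1/(2h)$ and
\[
N\ge\frac{\|\Sigma_{K^*}\|}{\mu}\,\frac{h}{\smin(R)}\log\frac{2(C(K_0)-C(K^*))}{\eps}.
\]
\item Gradient descent case: $K_{n+1}=K_n-\eta\widehat G$, with $\eta=1/(200\kappa^2h\mu)$ and
\[
N\ge\frac{\|\Sigma_{K^*}\|}{\mu}\,\frac{100\kappa^2h}{\smin(R)}\log\frac{2(C(K_0)-C(K^*))}{\eps}.
\]
\end{itemize}
There are explicit values of $m$, $\ell$ and $1/r$, bounded by polynomials in
\[
C(K_0),\ \frac1\mu,\ \frac1{\smin(Q)},\ \|B\|,\ \|R\|,\ \frac1{\smin(R)},\ D,\ \frac1\eps,\ \frac{L^2}{\mu},\ \log\frac N\delta,
\]
for which $C(K_N)-C(K^*)\le\eps$ with probability at least $1-\delta$.
\end{theorem}

The choice $\delta=e^{-d}$ gives the confidence level of~\cite{FGKM}.

\paragraph{Proof Sketch} The full proof, in Appendix~\ref{app:free}, has two steps.
\begin{enumerate}
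\item The gradient estimator is unbiased for affine functions, and by Lemmas~\ref{lem:ball} and~\ref{lem:smooth} the truncated cost is nearly affine. The samples are bounded, so they concentrate.
\item The sampled update is therefore close to the exact one. By~\eqref{eq:first}, it has nearly the same cost.
\end{enumerate}

\section{Conclusions and Discussion}

The convergence of policy gradient methods for the LQR comes down to the identity~\eqref{eq:bellman}. A lower bound on its right side gives gradient domination. An upper bound gives stability and, because it also holds for complex policies, smoothness. No attempt was made to match the best known sample complexities: the proof uses $\widetilde O(\eps^{-4})$ trajectories of length $O(\log(1/\eps))$.

{\bf Further questions.}
\begin{itemize}
\item Semidefinite costs: The radius $\rho$ is proportional to $\smin(Q)$. Is there an equally short argument when $Q$ is singular and the system is observable?
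\item Larger steps: The factor $\kappa^2$ for gradient descent comes from a bound that holds in every direction. Can it be reduced by using only the direction of the gradient?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Bu} J.~Bu, A.~Mesbahi, M.~Fazel and M.~Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921, 2019.
\bibitem{CK} A.~Cassel and T.~Koren. Online policy gradient for model free learning of linear quadratic regulators with $\sqrt T$ regret. arXiv:2102.12608, 2021.
\bibitem{FGKM} M.~Fazel, R.~Ge, S.~M.~Kakade and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}, PMLR 80:1467--1476, 2018. Numbering refers to the full version, arXiv:1801.05039.
\bibitem{FKM} A.~Flaxman, A.~Kalai and H.~B.~McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. \emph{SODA}, 2005.
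\bibitem{Hewer} G.~Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. \emph{IEEE Trans. Automatic Control}, 16:382--384, 1971.
\bibitem{HP} D.~Hinrichsen and A.~J.~Pritchard. Stability radii of linear systems. \emph{Systems \& Control Letters}, 7:1--10, 1986.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{Hu} B.~Hu, K.~Zhang, N.~Li, M.~Mesbahi, M.~Fazel and T.~Ba\c{s}ar. Towards a theoretical foundation of policy optimization for learning control policies. arXiv:2210.04810, 2022.
\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
\bibitem{Kleinman} D.~Kleinman. On an iterative technique for Riccati equation computations. \emph{IEEE Trans. Automatic Control}, 13:114--115, 1968.
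\bibitem{LX} Y.~Li and C.~Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.
\bibitem{Malik} D.~Malik, A.~Pananjady, K.~Bhatia, K.~Khamaru, P.~L.~Bartlett and M.~J.~Wainwright. Derivative-free methods for policy optimization: Guarantees for linear quadratic systems. \emph{JMLR}, 21, 2020.
\bibitem{MZSJ} H.~Mohammadi, A.~Zare, M.~Soltanolkotabi and M.~R.~Jovanovi\'c. Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem. arXiv:1912.11899, 2019.
\bibitem{Rudin} W.~Rudin. \emph{Real and Complex Analysis}. Third edition, McGraw-Hill, 1987.
\bibitem{WZ} Y.~Watanabe and Y.~Zheng. Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator. arXiv:2503.10964, 2025.
\end{thebibliography}

\appendix

\section{Comparison with the original statements}\label{app:norm}

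This section explains where Theorems~\ref{thm:exact} and~\ref{thm:free} differ from the printed text of~\cite{FGKM}. It is not used in the proofs.

{\bf A factor of two.} The printed stepsizes are $1$ for Gauss-Newton and $1/h$ for the natural gradient. The proofs in~\cite{FGKM} substitute $E_K$ for $\nabla C(K)\Sigma_K^{-1}=2E_K$, so they analyze the updates $K-H_K^{-1}E_K$ and $K-E_K/h$. These are exactly the updates of Theorem~\ref{thm:exact}. The first is Hewer's iteration; see also~\cite{Bu}. The printed values correspond to $\theta=1$ and fail. For Gauss-Newton they give $M(\Delta)=0$, so by Lemma~\ref{lem:diff} the cost never changes. The same happens for the natural gradient when $d=k=1$, since then $H_K=h$ whenever $C(K)=C(K_0)$.

{\bf The arguments of the polynomials.} For gradient descent, the printed statement lists $C(K_0)$, $\mu$ and $q$ only through the ratio $\kappa$. Its proof allows them to enter separately, as they do here, and this is necessary. Take $d=1$, $x_0=1$, $A=0$, $B=(1,0)$, $R=I_2$ and $Q=q\ge 7$. For $K=(a,b)^\top$ with $|a|<1$, the cost is $C=(q+a^2+b^2)/(1-a^2)$, and a gradient step is
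\[
a^+=(1-\lambda(1+C))\,a,\qquad b^+=(1-\lambda)\,b,\qquad\text{where }\lambda=\frac{2\eta}{1-a^2}.
\]
Start from $a=b=1/2$, so that $\kappa\le2$ and $\|\Sigma_{K^*}\|=\mu=1$. If $\eta\ge1/(q+1)$, then $|a|$ never decreases. Otherwise, every step with $|a^+|<1$ has $\lambda\le4/(q+1)$, as one sees by treating $a^2\le1/2$ and $a^2>1/2$ separately. Since $C(K)-C(K^*)\ge a^2+b^2$, accuracy $1/16$ takes $\Omega(q)$ steps, whereas the literal reading would promise $O(\log q)$.

{\bf The estimator.} The dimension in the estimator and in the sample size is written $d$ in~\cite{FGKM}. It is the dimension of the space from which $U_i$ is drawn \cite[Lemma 29]{FGKM}, written $D$ here. The sums start at $t=0$, as in \cite[Lemma 30]{FGKM}. The factor $\log N$ in $m$ records the union bound over iterations, which~\cite{FGKM} absorbs by taking $N$ polynomial.

\section{Analysis: the exact case}\label{app:exact}

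This section proves the four lemmas of Section~\ref{sec:landscape}, which completes the proof of Theorem~\ref{thm:exact}. The subscript $K$ is dropped from $P$, $H$, $E$ and $W$.

\subsection{Cost difference and gradient domination}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Expanding the products and using~\eqref{eq:basic},
\[
Q+(K+\Delta)^\dagger R(K+\Delta)+(A_K-B\Delta)^\dagger P(A_K-B\Delta)=P+M(\Delta).
\]
Evaluating both sides at $x_t$ gives~\eqref{eq:bellman}.

In case (a), the right side of~\eqref{eq:bellman} is at most $c_t/2$. Hence $c_t\le2(V_t-V_{t+1})$ and $\E\sum_tc_t\le2\E V_0=2C(K)$. In case (b), $\sum_t\E\|x_t\|^2$ is finite, so $\E V_t\to0$. The claim follows by taking expectations in~\eqref{eq:bellman} and summing over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Completing the square gives $M(\Delta)=(\Delta+H^{-1}E)^\dagger H(\Delta+H^{-1}E)-W\succeq-W$. By Lemma~\ref{lem:diff}(b) with $\Delta=K^*-K$,
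\[
C(K)-C(K^*)\le\Tr(\Sigma_{K^*}W)\le\|\Sigma_{K^*}\|\Tr(W).\qedhere
\]
\end{proof}

\subsection{From boundedness to smoothness}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
By~\eqref{eq:bellman}, $P+M(\Delta)\succeq0$ for every real $\Delta$. The choice $\Delta=-H^{-1}E$ gives $E^\top E/h\preceq W\preceq P$, so $\|E\|\le\sqrt{ph}$. Hence, for complex $\Delta$ with $\|\Delta\|\le2\rho$,
\[
\|M(\Delta)\|\le4\rho\sqrt{ph}+4\rho^2h=\frac{2q}{5}+\frac{q}{25\kappa}\le\frac q2 .
\]
Lemma~\ref{lem:diff}(a) now gives $V_t/\kappa\le q\|x_t\|^2\le c_t\le2(V_t-V_{t+1})$. Thus $V_{t+1}\le(1-\frac1{2\kappa})V_t$, and
\[
\sum_{t\ge\ell}c_t\le2V_\ell\le2e^{-\ell/(2\kappa)}V_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Assume $\Delta\ne0$ and fix a real unit vector $v$. For complex $z$ with $|z|\le2/s$, let $x_t,u_t$ be the trajectory of $K+z\Delta$, and set
\[
f(z)=\sum_{t\ge0}\E\left[x_t^\top Qx_t+u_t^\top Ru_t\right],\qquad g(z)=q\sum_{t\ge0}\E\left[(v^\top x_t)^2\right].
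\]
For real $z$, these equal $C(K+z\Delta)$ and $q\,v^\top\Sigma_{K+z\Delta}v$.

No conjugates appear, so each term is a polynomial in $z$. Since $|y^\top y|\le y^\dagger y$ for any complex vector $y$, the $t$-th term of either series has modulus at most $\E c_t$. By Lemma~\ref{lem:ball}, both series converge uniformly on the disc and are bounded by $2\Cb$. By Cauchy's inequality, their $j$-th Taylor coefficients have modulus at most $2\Cb(s/2)^j$. As $s\le1$, it follows that
\[
|f(1)-f(0)|,\ |g(1)-g(0)|\le2\Cb s,\qquad|f(1)-f(0)-f'(0)|\le\Cb s^2,\qquad|f'(0)|\le\Cb s .
\]

Since $v$ was arbitrary, the first two bounds are~\eqref{eq:first}. Inserting $\Sigma_{K+\Delta}=\Sigma_K+O(\|\Delta\|)$ into Lemma~\ref{lem:diff}(b) gives $C(K+\Delta)-C(K)=\langle2E\Sigma_K,\Delta\rangle+O(\|\Delta\|^2)$. Therefore $\nabla C(K)=2E\Sigma_K$ and $f'(0)=\langle\nabla C(K),\Delta\rangle$, so the third bound is~\eqref{eq:second}. The last bound, with $\Delta$ proportional to $\nabla C(K)$, gives $\|\nabla C(K)\|\le\Cb/\rho$.
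\end{proof}

\section{Analysis: the model free case}\label{app:free}

\subsection{Accuracy of the estimates}

\begin{lemma}\label{lem:est}
Let $K\in\cS$, $0<\alpha\le1$, and $\|x_0\|\le L$ almost surely. Suppose that
\[
r=\alpha\rho,\qquad\ell\ge2\kappa\log\frac2{\alpha^2},\qquad m\ge\frac{8}{\alpha^4}\left(\frac{DL^2}{\mu}\right)^2\log\frac{4D^2}{\delta}.
\]
Then, with probability at least $1-\delta$,
\[
\|\widehat G-\nabla C(K)\|\le3D\alpha\Cb/\rho,\qquad\|\widehat\Sigma-\Sigma_K\|\le4\alpha\Cb/q .
\]
\end{lemma}

\begin{proof}
First consider the bias. By Lemma~\ref{lem:ball}, truncation at time $\ell$ changes each of $C(K+U_i)$ and $q\Sigma_{K+U_i}$ by at most $\alpha^2\Cb$. Together with Lemma~\ref{lem:smooth}, this gives $\|\E\widehat\Sigma-\Sigma_K\|\le3\alpha\Cb/q$ and
\[
\left|\E[\widehat C_i\mid U_i]-C(K)-\langle\nabla C(K),U_i\rangle\right|\le2\alpha^2\Cb .
\]
By symmetry of the sphere, $\E U_i=0$ and $\E[\langle X,U_i\rangle U_i]=r^2X/D$ for every matrix $X$. Hence
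\[
\|\E\widehat G-\nabla C(K)\|\le(D/r)\cdot2\alpha^2\Cb=2D\alpha\Cb/\rho .
\]

Now consider the fluctuation. By Lemma~\ref{lem:ball}, $q\Tr(\widehat\Sigma_i)\le\widehat C_i\le b:=2pL^2$. So the entries of $\widehat C_iU_i/r$ and $q\widehat\Sigma_i$, at most $2D^2$ in number, lie in $[-b,b]$. Apply Hoeffding's inequality to each entry with $\tau=\alpha^2\Cb/D$. With probability at least $1-\delta$, both averages $(r/D)\widehat G$ and $q\widehat\Sigma$ are within $D\tau=\alpha^2\Cb$ of their means in norm. Adding the bias completes the proof.
\end{proof}

\subsection{Convergence of the sampled updates}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Write $e_n=C(K_n)-C(K^*)$. Take $\Cb=C(K_0)$, so that $\theta=1/2$ in Lemma~\ref{lem:step}, and suppose first that $\eps/2\le\Cb-C(K^*)$. Choose $r$ and the smallest $\ell,m$ allowed by Lemma~\ref{lem:est}, with $\delta/N$ in place of $\delta$ and with
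\[
\alpha=\frac{s}{800\kappa^2D},\qquad\text{where }\ s=\frac{\gamma\eps}{4\Cb}\le1 .
\]
Since $\|\Sigma_{K^*}\|/\mu\le\kappa$ by~\eqref{eq:basic}, these values are polynomial as claimed.

Suppose that $K_n\in\cS$ and that the bounds of Lemma~\ref{lem:est} hold at $K_n$. Then the sampled update is close to the exact update $K_n^+$:
\begin{equation}\label{eq:close}
\|K_{n+1}-K_n^+\|\le s\rho .
\end{equation}
For gradient descent, $\eta\le\rho^2/\Cb$, so the distance is at most $3D\alpha\rho\le s\rho$. For the natural gradient, $\|\widehat\Sigma-\Sigma_{K_n}\|\le4\alpha\kappa\mu\le\mu/2$, so $\|\widehat\Sigma^{-1}\|\le2/\mu$, and
\[
K_n^+-K_{n+1}=\eta\left[\widehat G-\nabla C(K_n)+2E_{K_n}(\Sigma_{K_n}-\widehat\Sigma)\right]\widehat\Sigma^{-1}.
\]
Because $\|E_{K_n}\|\le\sqrt{ph}=q/(10\rho)$, the bracket has norm at most $4D\alpha\Cb/\rho$. As $\eta\le1/h$, the distance is at most $8D\alpha\Cb/(h\mu\rho)=800\kappa^2D\alpha\rho=s\rho$. This proves~\eqref{eq:close}.

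By Lemma~\ref{lem:step}, and by~\eqref{eq:first} applied at $K_n^+\in\cS$,
\[
e_{n+1}\le(1-\gamma)e_n+2\Cb s=(1-\gamma)e_n+\gamma\,\frac\eps2 .
\]
The right side is a convex combination of two numbers that are at most $\Cb-C(K^*)$, so $K_{n+1}\in\cS$. Given the past, the bounds of Lemma~\ref{lem:est} fail at a point of $\cS$ with probability at most $\delta/N$. Hence, with probability at least $1-\delta$, the recursion holds for all $n<N$, and
\begin{equation}\label{eq:final}
e_N\le\exp(-\gamma N)\,e_0+\eps/2 .
\end{equation}
This is at most $\eps$ by the choice of $N$.

In the remaining case $\eps>2e_0$, the initial policy is already accurate enough, and it only has to be checked that the iterates remain so. Run the same argument at the level $\Cb=1.2\,C(K_0)$, with $\min\{\eps,\,0.4\,C(K_0)\}$ in place of $\eps$. Raising the level divides $\bar\eta$ by at most $1.2^3$, so the given stepsize has $0.5\le\theta\le0.864$ and $1/\gamma$ is still polynomial. Then \eqref{eq:final} gives $e_N\le e_0+\eps/2\le\eps$.
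\end{proof}

\end{document}
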